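# Discrepancy-Rounded Contextual Bandits with Signed Budgets Below √T

Claude

*Autonomous unpublished manuscript*

## Abstract

Requirements such as equal spending across groups turn a contextual bandit into a knapsack problem with signed costs and small budgets. Existing guarantees for general signed costs need either budgets of order $\sqrt T$ or a feasibility margin. We determine what is possible below that scale when mean costs are known and rewards must be learned. Our algorithm, BDT-IGW, freezes a fractional plan in each block and rounds it to integral pulls by online discrepancy minimization. For any number of constraints of rank $d$ and minimum budget $B$, it is feasible at every round of every run. Its regret is the unconstrained learning regret plus $\widetilde O(\mathrm{OPT}\sqrt{d/B})$, so polylogarithmic budgets suffice for sublinear regret at fixed rank. If the constraints allow an additive tolerance $D$, the second term becomes $\widetilde O(\mathrm{OPT}\,d/D)$. We prove matching lower bounds for both rates. When the context distribution is known, the rank can be replaced by the square root of the overlap degree, which is again optimal. Finally, additive cost noise of size $\sigma$ moves the budget threshold to $\widetilde\Theta(d+\sigma\sqrt T)$.

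## 1 Introduction

Signed costs appear whenever a learner must keep quantities close to one another. An agency that learns whom to offer assistance may have to equalize spending per person across overlapping demographic groups. Each offer raises some imbalances and lowers others. The budget for each imbalance is the unfairness the agency will tolerate, so it should be as small as possible.

Chzhen, Giraud, Li and Stoltz (2023) studied this problem as a contextual bandit with knapsacks. They lowered the admissible budget from $T^{3/4}$ to about $\sqrt T$, which is the natural fluctuation of a sum of $T$ costs. This leaves open whether signed constraints can be enforced below that fluctuation, and at what price in reward. Concentration alone cannot answer the question, since independent draws from an exactly fair policy already stray by order $\sqrt T$.

We take our approach from the work of Shihab, Mondal and Sharma (2026) on exposure floors. They fix a fractional plan per block, identify the error of the realized pulls with a discrepancy vector, and control that vector by rounding. Two obstacles arise in the contextual problem. Contexts arrive one at a time, so their offline Beck–Fiala step is unavailable. In addition, a plan fitted to past contexts is slightly infeasible, and there is no margin to absorb the resulting drift. We handle both with a rule that cancels a small fraction of the planned pulls. Its restoring force in each direction is proportional to the second moment of the costs in that direction, and the same second moment governs both the noise and the drift.

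The resulting algorithm is BDT-IGW (Blockwise Discrepancy Thinning with Inverse-Gap Weighting). With $K$ actions and a finite reward class $\mathcal F$, its regret is

$$\widetilde O\Big(\sqrt{KT\log|\mathcal F|}+\mathrm{OPT}\sqrt{d/B}\Big).$$

The previous worst-case dependence on the budget was $\mathrm{OPT}\sqrt T/B$, which is vacuous for $B\le\sqrt T$. Our bound contains no Slater constant, dual norm, or condition number.

The scope of the claims is as follows. Rewards and the context distribution are unknown, and spending may be random, but its conditional mean is known. Chzhen et al. also allow unknown cost functions with arbitrary bounded noise. In that generality, we show that their $\sqrt T$ threshold cannot be improved. Our rates are worst-case rates, and we have not optimized constants or logarithms.

## 2 Related Work

The closest result is that of Chzhen et al. (2023). For budgets of order at least $\sqrt T$, up to logarithms, they obtain feasibility with high probability and regret $\widetilde O((1+\|\lambda^\star\|)\sqrt T)$. Here $\lambda^\star$ is an optimal dual vector. Its norm is small on benign instances but can be of order $\mathrm{OPT}/B$. Other contextual knapsack algorithms include those of Agrawal and Devanur (2016), Slivkins, Sankararaman and Foster (2023), and Guo and Liu (2025). We know of none that covers general signed costs below $\sqrt T$ without a margin.

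Smaller budgets or violations are available under additional structure. For nonnegative costs and observed rewards, budgets logarithmic in the number of constraints suffice (Devanur et al., 2019). For signed costs, Liu et al. (2021) assume Slater's condition, and Kumar and Kleinberg (2022) assume an action that replenishes every resource. Two-sided parity constraints admit neither a constant margin nor such an action.

Our rounding rule adapts the linear feedback of the self-balancing walk (Alweiss, Liu and Sawhney, 2021) to online thinning (Dwivedi et al., 2019). Related results cover the signing of i.i.d. vectors (Bansal et al., 2021) and the thinning of symmetric walks (Smirnov and Vershynin, 2026). Our increments are asymmetric and have an unknown drift. The planning layer uses inverse-gap weighting (Abe and Long, 1999) and adapts the epoch analysis of Simchi-Levi and Xu (2022).

## 3 Problem Setup and the Thinning Reduction

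There are $T$ rounds, $K\ge2$ actions, and $m$ constraints. Contexts $x_t\sim\nu$, together with the potential rewards and spends of all actions, are i.i.d. across rounds. After seeing $x_t$, the learner plays $a_t$ and observes two quantities:

- a reward in $[0,1]$ with unknown conditional mean $f(x_t,a_t)$;
- a spend $S_t\in[0,1]$ with known conditional mean $s(x_t,a_t)$.

The cost is $C_t=S_t\,v(x_t,a_t)$ for a known map $v$ into $[-1,1]^m$, and $c=sv$ denotes the mean cost. A null action $0$ has $v(x,0)=0$. The values of $v$ span a subspace $V$, whose dimension $d$ is the *rank*.

Taking $S_t\equiv1$ gives arbitrary known signed costs. Equal spending across groups $g$ with population shares $p_g$ corresponds to the coordinates $\pm(\mathbf 1\{x\in g\}-p_g)$.

For a randomized policy $\pi$, write $\mathbb E_\pi$ for expectation over $x\sim\nu$ and $a\sim\pi(\cdot|x)$. Put $f(\pi)=\mathbb E_\pi f$, $c(\pi)=\mathbb E_\pi c$, and $\mathrm{opt}(b)=\sup\{f(\pi):c(\pi)\le b\}$. Vector inequalities are coordinatewise.

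**Definition 1 (Contracts and regret).** A *paced contract* with rate $b\ge0$ and tolerance $D>0$ requires

$$\sum_{i\le t}C_i\le tb+D\mathbf 1\qquad\text{for all }t,$$

and has benchmark $\mathrm{OPT}=T\,\mathrm{opt}(b)$. A *budget contract* with vector $\mathbf B$, whose smallest entry is $B>0$, requires $\sum_{i\le t}C_i\le\mathbf B$ for all $t$, and has benchmark $\mathrm{OPT}=T\,\mathrm{opt}(\mathbf B/T)$. In both cases, $\mathrm{Reg}$ is $\mathrm{OPT}$ minus the expected total reward.

We assume an offline regression oracle. Given $n$ i.i.d. observations from any fixed policy $\pi$, it returns a $[0,1]$-valued $\hat f$ satisfying $\mathbb E_\pi(\hat f-f)^2\le\Gamma/n$ with probability at least $1-T^{-2}$. We take $4\log T\le\Gamma\le T$. Least squares over a finite class $\mathcal F\ni f$ gives $\Gamma=O(\log(|\mathcal F|T))$. Throughout, $O(\cdot)$ hides universal constants only. Proofs are in Appendix B.

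### 3.1 The Cost–Discrepancy Identity

Give $V$ an inner product $\langle\cdot,\cdot\rangle$ whose norm satisfies $|v(x,a)|\le1$. We write $u^\top z$ for the standard product on $\mathbb R^m$, $v\otimes v$ for the map $u\mapsto\langle v,u\rangle v$, and $\|z\|_{Q^{-1}}^2=\langle z,Q^{-1}z\rangle$.

Fix a plan $\pi$, a target $y\in V$, and parameters $\delta\in(0,1/8]$ and $L\ge1$. Set

$$q=1-\delta,\qquad \kappa=\frac{\delta^2}{32L},\qquad X_0=0.$$

In round $t$, the *thinning rule* proceeds as follows.

1. Propose an action from $\pi(\cdot|x_t)$. Let $v_t,s_t,c_t$ be the values of $v,s,c$ at the proposal.
2. Compute $\theta_t=\kappa\langle X_{t-1},v_t\rangle$ and clip it to $\bar\theta_t\in[-\delta,\delta]$.
3. Draw $U_t$ uniformly from $[0,1]$. Play the proposal if $U_t\le q-\bar\theta_t$, and play $0$ otherwise.
4. Set $X_t=X_{t-1}+C_t-qy-(\theta_t-\bar\theta_t)c_t$.

Every proposal survives with probability at least $1-2\delta$.

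**Proposition 1 (Cost–discrepancy identity).** Let $P_t=I-\kappa s_t\,v_t\otimes v_t$ and $\eta_t=C_t-(q-\bar\theta_t)c_t$. Then

$$\sum_{i\le t}C_i-tqy=X_t+\sum_{i\le t}(\theta_i-\bar\theta_i)c_i,\qquad X_t=P_tX_{t-1}+\eta_t+q(c_t-y).$$

The discrepancy is therefore a contracting linear recursion plus a clipping error. The next lemma bounds both without any lower bound on the second moments.

**Lemma 2 (Thinning with drift).** Run the rule for $h$ rounds. Let $\mu=c(\pi)$, $\Sigma=\mathbb E_\pi[s\,v\otimes v]$, and $Q=\Sigma+I/(\kappa h)$. Suppose $\|\mu-y\|_{Q^{-1}}^2\le\beta/h$. Then $X_t=N_t+M_t$, where:

(i) For every $t$ and every fixed $e$ with $|e|\le1$,
$$\Pr\big(|\langle e,N_t\rangle|>16L/\delta\big)\le2e^{-L}.$$

(ii) With probability at least $1-(2h+1)e^{-L}$,
$$\max_{t\le h}|M_t|\le\frac{23\sqrt{\beta L}}{\delta}\qquad\text{and}\qquad\sum_{t\le h}s_t|\theta_t-\bar\theta_t|\le\frac{16\beta}{\delta}.$$

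The lemma needs a frozen plan. If every proposal could be a unit vector orthogonal to the running sum, the squared norm would grow with each accepted pull. This is why the algorithm works in blocks.

## 4 Blockwise Plans under Signed Budgets

### 4.1 BDT-IGW Algorithm and Guarantees

John's theorem, applied to $V\cap[-1,1]^m$, gives an inner product with

$$|z|\le\|z\|_\infty\le\sqrt d\,|z|\qquad(z\in V).\tag{1}$$

Let $L$ be a sufficiently large universal multiple of $\log(dKT)$, and put $H=dL$. For an estimate $\hat f$, a parameter $\gamma>0$, and prices $\lambda\in\mathbb R^m$, define

$$\phi(\lambda,x)=\max_{p}\ \sum_a p_a\big(\hat f(x,a)-\lambda^\top c(x,a)\big)+\frac1\gamma\sum_a\log p_a.$$

The maximum is over probability vectors, and $\pi_\lambda(\cdot|x)$ denotes the unique maximizer.

**Algorithm 1 (BDT-IGW).** Given $(b,D)$, set $\delta=10^4dL^2/D$. If $\delta>1/8$, always play $0$. Otherwise play $0$ for four rounds, which form block $0$. For $k=1,2,\dots$, set

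$$n_k=2^{k-1},\qquad h_k=8n_k,\qquad\gamma_k=\sqrt{Kn_k/\Gamma},\qquad\varepsilon_k=\frac{H}{\delta n_k}.$$

Block $k-1$ has $4n_k$ rounds, and its data determine block $k$ as follows.

1. **Regress.** Fit $\hat f_k$ on the played proposals with $U_t\le1/2$ from the first half of block $k-1$. If there are none, take $\hat f_k=0$.
2. **Plan.** Let $\widehat{\mathbb E}$ average over the contexts of the third quarter. Using $\hat f_k$ and $\gamma_k$, set $\pi_k=\pi_{\lambda_k}$, where
$$\lambda_k\in\arg\min_{\lambda\ge0}\ \widehat{\mathbb E}\,\phi(\lambda,x)+\lambda^\top(b+3\varepsilon_k\mathbf 1).$$
3. **Choose a target.** Let $\mu'$ and $\Sigma'$ be the averages of $c$ and $s\,v\otimes v$ under $\pi_k$ on the contexts of the last quarter. With $Q'=\Sigma'+I/(\kappa h_k)$, let $y_k$ minimize $\|y-\mu'\|_{Q'^{-1}}$ over $\{y\in V:y\le b+4\varepsilon_k\mathbf 1\}$.
4. **Round.** Run the thinning rule afresh with $(\pi_k,y_k)$ for $h_k$ rounds, or until the horizon. As a guard, play $0$ whenever adding $v_t$ to the total cost would break the contract.

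The algorithm makes $O(\log T)$ oracle calls and solves two convex programs per block. We assume these are solved exactly.

**Theorem 3 (Paced contracts).** For every $b\ge0$ and $D>0$, BDT-IGW satisfies the paced contract on every sample path, and

$$\mathrm{Reg}=O\Big(\sqrt{K\Gamma T}+\frac{dL^2}{D}\,\mathrm{OPT}\Big).$$

If $f$ is known, taking $\hat f_k=f$ and $\gamma_k=KT$ replaces the first term by $1$.

The prices $\lambda_k$ can be very large, yet they do not enter the bound. The reason is that the plan seldom pays a priced cost much larger than its estimated reward. Relative errors in cost therefore become relative errors in reward (Lemma 9).

**Corollary 4 (Budget contracts).** For every $\mathbf B>0$, BDT-IGW with suitable $(b,D)$ satisfies the budget contract on every sample path, and

$$\mathrm{Reg}=O\Big(\sqrt{K\Gamma T}+L\sqrt{d/B}\ \mathrm{OPT}\Big).$$

### 4.2 Lower Bounds and the Minimax Rate

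For finite classes, the learning term is necessary up to logarithms even without constraints (Agarwal et al., 2012). The budget term is also necessary, under much weaker demands than BDT-IGW meets. Call a learner *weakly feasible* if it satisfies the contract at time $T$ with probability at least $199/200$.

**Theorem 5 (Minimax lower bound).** There is a universal $c_0>0$ such that the following holds for $2\le d\le c_0T$, even if $f$ and $\nu$ are known.

(i) For $D\le c_0\sqrt{dT}$, some paced instance of rank at most $d$ forces $\mathrm{Reg}=\Omega(T\min\{1,d/D\})$ on every weakly feasible learner.

(ii) For $B\le c_0T$, some budget instance of rank at most $d$ forces $\mathrm{Reg}=\Omega(T\min\{1,\sqrt{d/B}\})$ on every weakly feasible learner.

Both instances have two actions and $\mathrm{OPT}=T$. In these ranges, Theorem 3 and Corollary 4 are thus tight up to logarithms, jointly in the horizon, the rank, and the tolerance or budget.

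## 5 Overlapping Groups and Degree Bounds

Beck–Fiala rounding depends on how many constraints one pull touches. A similar statement holds here when $\nu$ is known.

Say that an instance has *degree* at most $\Delta\ge1$ if $\|v(x,a)\|_2^2\le\Delta$ for all $x,a$. This holds when every pull touches at most $\Delta$ constraints. The equal-spending example has degree at most $4r$ when every person belongs to at most $r$ groups.

**Theorem 6 (Known context distribution).** Suppose $\nu$ is known, and let $L$ be a sufficiently large multiple of $\log(mKT)$.

(i) A variant of BDT-IGW satisfies Theorem 3 and Corollary 4 with $\sqrt\Delta$ in place of $d$.

(ii) For $2\le\Delta\le c_0T$, the bounds of Theorem 5 hold with $\sqrt\Delta$ in place of $d$, on instances with at most $\Delta$ constraints. The respective ranges are $D\le c_0\sqrt T$ and $B\le c_0T/\sqrt\Delta$.

Part (ii) shows that $m$ signed constraints can require budgets of order $\sqrt m$, whereas logarithmic budgets suffice for packing constraints.

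## 6 Additive Cost Noise

Random spending is covered by the results above because it cannot reverse the direction of a cost. Unrestricted noise behaves differently. Suppose each round is also charged a noise vector whose coordinates are conditionally centered and lie in $[-\sigma,\sigma]$.

**Proposition 7 (The noise threshold).**

(i) Let $\zeta\in(0,1)$ and $E=\sigma\sqrt{2T\log(m/\zeta)}$. If $B\ge2E$, the budget contract can be met with probability at least $1-\zeta$. The regret is that of Corollary 4 plus $\mathrm{OPT}\cdot E/B$.

(ii) If $B\le\sigma\sqrt T/2$, there is an instance with two constraints on which every weakly feasible learner has $\mathrm{Reg}\ge T/3$.

Combining this with Theorem 5, the budget needed to keep the constraint-related loss below a small fixed fraction of $T$ is $\widetilde\Theta(d+\sigma\sqrt T)$. At $\sigma=1$ and fixed rank, this is the threshold of Chzhen et al.

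## 7 Conclusion

Rounding a frozen plan by discrepancy minimization enforces signed constraints well below their natural fluctuation. The optimal relative loss is $\widetilde\Theta(d/D)$ for a tolerance $D$ and $\widetilde\Theta(\sqrt{d/B})$ for a hard budget $B$. Two questions remain. One is whether the degree bound holds when $\nu$ is unknown. The other is whether the mean spend can be learned at budgets this small.

## Appendix A: Summary of Results

The table gives the worst-case fraction of $\mathrm{OPT}$ lost to the constraints. Entries are capped at one and hold in the ranges of the cited lower bounds.

| Setting | Tolerance $D$ | Budget $B$ | Results |
|---|---|---|---|
| Rank $d$, unknown $\nu$ | $\widetilde\Theta(d/D)$ | $\widetilde\Theta(\sqrt{d/B})$ | Theorems 3 and 5, Corollary 4 |
| Degree $\Delta$, known $\nu$ | $\widetilde\Theta(\sqrt\Delta/D)$ | $\widetilde\Theta(\Delta^{1/4}/\sqrt B)$ | Theorem 6 |

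## Appendix B: Proofs

### B.1 Proof of Proposition 1

Both identities come from step 4 of the thinning rule. Summing it gives the first. For the second, substitute $C_t=\eta_t+(q-\bar\theta_t)c_t$ and use $\theta_tc_t=(I-P_t)X_{t-1}$. ∎

### B.2 Proof of Lemma 2

We control the noise by its moment generating function and the drift by an energy inequality. Put $g=q(\mu-y)$ and $N_0=M_0=0$, and define

$$N_t=P_tN_{t-1}+\eta_t+q(c_t-\mu),\qquad M_t=P_tM_{t-1}+g.$$

Proposition 1 gives $X_t=N_t+M_t$. The map $P_t$ is self-adjoint, and $\kappa s_t|v_t|^2\le1$ implies

$$|P_tu|^2\le|u|^2-\kappa s_t\langle u,v_t\rangle^2.\tag{2}$$

*Noise.* We prove by induction on $t$ that

$$\mathbb E\exp\langle u,N_t\rangle\le\exp(2|u|^2/\kappa)\qquad\text{whenever }|u|\le1/2.\tag{3}$$

Let $z=\langle u,v_t\rangle$. Given the past, the context and the proposal, $\eta_t=(Z-\mathbb EZ)v_t$ for a variable $Z\in[0,1]$ with mean at most $s_t$. Since $e^a\le1+a+a^2$ for $|a|\le1$, the conditional expectation of $e^{\langle u,\eta_t\rangle}$ is at most $e^{s_tz^2}$.

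Next, $N_{t-1}$ is independent of $(s_t,v_t)$. Applying the induction hypothesis to $P_tu$ and using (2) gives

$$\mathbb Ee^{\langle u,N_t\rangle}\le e^{2|u|^2/\kappa-q\langle u,\mu\rangle}\ \mathbb E\,e^{qs_tz-s_tz^2}.$$

We have $(qs_tz)^2\le s_tz^2$, and $e^{a-a^2}\le1+a$ for $a\ge-1/2$. The last expectation is therefore at most $1+q\langle u,\mu\rangle\le e^{q\langle u,\mu\rangle}$, which proves (3).

Markov's inequality with $u=\pm\delta e/8$ bounds each tail in (i) by $\exp(L-2L)$.

*Drift.* If $\beta=0$, then $M_t\equiv0$ and the bounds of this paragraph are trivial. Otherwise put

$$R=16\beta/\kappa,\qquad z_t=\kappa s_t\langle M_{t-1},v_t\rangle^2,\qquad\bar z_t=\kappa\langle M_{t-1},\Sigma M_{t-1}\rangle.$$

Thus $\bar z_t$ is the conditional mean of $z_t$. By the hypothesis and AM–GM, every $u$ satisfies

$$2\langle g,u\rangle\le2\sqrt{\frac\beta h\langle u,Qu\rangle}\le\frac\kappa4\langle u,\Sigma u\rangle+\frac{|u|^2+R}{4h}.$$

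Since $|M_t|^2=|P_tM_{t-1}|^2+2\langle g,M_t\rangle-|g|^2$, inequality (2) yields

$$|M_t|^2\le|M_{t-1}|^2-z_t+\frac{\bar z_{t+1}}4+\frac{|M_t|^2+R}{4h}.\tag{4}$$

Let $\tau$ be the first $t\le h$ with $|M_t|^2>R$, or $h$ if there is none. For $t\le\tau$ we have $z_t\in[0,\kappa R]$. As $e^{-a}\le1-a/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le t\wedge\tau}(\bar z_i/2-z_i)/(\kappa R)\big)$ is a supermartingale. Hence, with probability at least $1-e^{-L}$,

$$\frac12\sum_{t\le\tau}\bar z_t\le\sum_{t\le\tau}z_t+\kappa RL.$$

Let $R'=\max_{t\le\tau}|M_t|^2$. Sum (4) up to $\tau$, using $\bar z_{\tau+1}\le\kappa R'$ and $\kappa L\le1/2048$. On the above event,

$$|M_\tau|^2+\frac12\sum_{t\le\tau}z_t\le\frac{\kappa RL}2+\frac{(1+\kappa)R'+R}4\le\frac{R'+R}3.$$

If $|M_\tau|^2>R$, then $R'=|M_\tau|^2$ and this inequality is contradictory. So $\tau=h$, every $|M_t|$ is at most $\sqrt R\le23\sqrt{\beta L}/\delta$, and $\sum_tz_t\le2R$.

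*Clipping.* Apply (i) conditionally on $v_t$, which is independent of $N_{t-1}$. Except with probability $2he^{-L}$, we have $\kappa|\langle N_{t-1},v_t\rangle|\le\delta/2$ for all $t$. With $a=\kappa|\langle M_{t-1},v_t\rangle|$, it follows that

$$s_t|\theta_t-\bar\theta_t|\le s_t(a-\delta/2)_+\le\frac{s_ta^2}{2\delta}=\frac{\kappa z_t}{2\delta}.$$

The sum over $t$ is at most $\kappa R/\delta=16\beta/\delta$. ∎

### B.3 Properties of the Plan

We establish three facts about a single block. In this subsection we drop the index $k$ and write $\hat c(\pi)$ for the mean cost of $\pi$ on the planning contexts. These contexts are independent of $\hat f$. The contexts used for the target are independent of $\pi$.

First we bound the prices. Mixing the null action with the uniform distribution at weight $1/T$ shows that

$$\phi(\lambda,x)\ge-\|\lambda\|_1/T-(K/\gamma)\log(KT).$$

Also $\phi(0,x)\le1$, $\varepsilon\ge1/T$, and $1/T\le\gamma\le KT$. The planning problem therefore has a minimizer, and every minimizer has $\|\lambda\|_1\le(KT)^3$. The gradient of $\widehat{\mathbb E}\phi$ is $-\hat c(\pi_\lambda)$, so optimality gives

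$$\hat c(\pi)\le b+3\varepsilon\mathbf 1,\qquad\lambda^\top\hat c(\pi)=\lambda^\top b+3\varepsilon\|\lambda\|_1.\tag{5}$$

Let $\|u\|_*=\max\{u^\top z:z\in V,\ \|z\|_\infty\le1\}$, which is at most $\|u\|_1$.

**Lemma 8 (Relative deviation).** With probability at least $1-T^{-2}$, every $u\in\mathbb R^m$ satisfies

$$|u^\top(\hat c(\pi)-c(\pi))|\le\sqrt{\frac Hn\,\mathbb E_\pi(u^\top c)^2}+\frac Hn\|u\|_*\le\delta\,\mathbb E_\pi|u^\top c|+\varepsilon\|u\|_1.\tag{6}$$

*Proof.* Both $\lambda$ and $u$ act only as linear functionals on $V$. These functionals form a $d$-dimensional space with norm $\|\cdot\|_*$, and by homogeneity we may take $\|u\|_*=1$.

The function $\sum_a\log p_a$ is 1-strongly concave in $\ell_1$ on the simplex, because $\sum_az_a^2/p_a^2\ge\|z\|_1^2$. Thus

$$\|\pi_\lambda(\cdot|x)-\pi_{\lambda'}(\cdot|x)\|_1\le\gamma\|\lambda-\lambda'\|_*.$$

Take nets of mesh $(KT)^{-4}$ for the ball of radius $(KT)^3$ and for the unit sphere. There are $\exp(O(d\log(KT)))$ pairs $(\lambda,u)$ of net points. For each pair, the variable $\sum_a\pi_\lambda(a|x)u^\top c(x,a)$ lies in $[-1,1]$ and has variance at most $\mathbb E_{\pi_\lambda}(u^\top c)^2$. Apply Bernstein's inequality and a union bound. Moving to the nearest net pair changes the empirical mean, the true mean and the second moment by at most $3(KT)^{-3}\le n^{-2}$ each. This proves the first inequality when the constant in $L$ is large enough.

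The second inequality follows from $(u^\top c)^2\le\|u\|_1|u^\top c|$, AM–GM, and $H/n=\delta\varepsilon$. ∎

Call a policy $\pi'$ *$r$-admissible* if

$$u^\top c(\pi')\le u^\top b+r\|u\|_1+\delta\,\mathbb E_{\pi'}|u^\top c|\qquad\text{for all }u\ge0.$$

Every policy with $c(\pi')\le b$ is $0$-admissible. By (5) and (6), the plan is $4\varepsilon$-admissible. Put $A=\big(\frac{1+\delta}{1-\delta}\big)^2$, so that $A\le1+6\delta<2$.

**Lemma 9 (Coverage).** If (6) holds, every $2\varepsilon$-admissible $\pi'$ satisfies

$$0\le G(\pi'):=\frac1\gamma\,\mathbb E_x\sum_a\frac{\pi'(a|x)}{\pi(a|x)}\le A\Big(\hat f(\pi)+\frac K\gamma\Big)-\hat f(\pi').$$

*Proof.* The optimality condition defining $\pi(\cdot|x)$ gives a number $\omega(x)$ such that

$$\frac1{\gamma\pi(a|x)}=\omega(x)-\hat f(x,a)+\lambda^\top c(x,a)\qquad\text{for all }a.\tag{7}$$

Write $\bar\omega=\mathbb E\omega(x)$, $\ell=\lambda^\top c(\pi)$, $\ell'=\lambda^\top c(\pi')$, and $Y=\hat f(\pi)+K/\gamma$. Averaging (7) under $\pi$ and under $\pi'$ gives

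$$Y=\bar\omega+\ell,\qquad G(\pi')=\bar\omega+\ell'-\hat f(\pi').$$

The left side of (7) is positive and $\hat f\ge0$, so $-\lambda^\top c(x,a)\le\omega(x)$. Taking $a=0$ shows that $\omega(x)\ge0$. Hence

$$\mathbb E_\pi|\lambda^\top c|\le\ell+2\bar\omega,\qquad\mathbb E_{\pi'}|\lambda^\top c|\le\ell'+2\bar\omega.$$

Now use (5), (6) and admissibility, all with $u=\lambda$:

$$(1+\delta)\ell+2\delta\bar\omega\ \ge\ \lambda^\top b+2\varepsilon\|\lambda\|_1\ \ge\ \max\{0,\ (1-\delta)\ell'-2\delta\bar\omega\}.$$

The first entry of the maximum gives $(1-\delta)\bar\omega\le(1+\delta)Y$. The second then gives

$$(1-\delta)(\bar\omega+\ell')\le(1+\delta)Y+2\delta\bar\omega\le\frac{(1+\delta)^2}{1-\delta}\,Y.$$

Thus $\bar\omega+\ell'\le AY$. ∎

**Lemma 10 (The target).** Except when (6) fails or on a further event of probability $4de^{-L}$, the pair $(\pi,y)$ meets the hypothesis of Lemma 2 with $\beta=512H$.

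*Proof.* Let $\rho=1/(\kappa h)$, so that $Q=\Sigma+\rho I$ and $n\rho\ge256L$. Note that $\mathbb E_\pi[c\otimes c]\preceq\Sigma$. Comparing support functions, the first inequality of (6) places $\hat c(\pi)-\mu$ in the set

$$\{z\in V:\|z\|_{Q^{-1}}\le\sqrt{H/n}\}+\{z\in V:\|z\|_\infty\le H/n\}.$$

Together with (5), this gives $y^\circ\in V$ with $y^\circ\le b+4\varepsilon\mathbf 1$ and $\|y^\circ-\mu\|_{Q^{-1}}\le\sqrt{H/n}$.

The matrix Bernstein inequality (Tropp, 2012) implies the following. If $n$ i.i.d. $d\times d$ matrices satisfy $0\preceq Z\preceq I/\rho$ and $\mathbb EZ\preceq I$, then their average is within $1/2$ of $\mathbb EZ$ in operator norm, except with probability $2de^{-n\rho/10}$. Applied to the summands of $Q^{-1/2}\Sigma'Q^{-1/2}$, it gives $Q/2\preceq Q'\preceq3Q/2$.

For a unit eigenvector $e$ of $\Sigma$ with eigenvalue $\varsigma$, the scalar Bernstein inequality gives, except with probability $2e^{-L}$,

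$$|\langle e,\mu'-\mu\rangle|\le\sqrt{2\varsigma L/n}+\frac{4L}{3n}\le2\sqrt{(\varsigma+\rho)L/n}.$$

Summing over an eigenbasis gives $\|\mu'-\mu\|_{Q^{-1}}\le2\sqrt{H/n}$. By the choice of $y$,

$$\|y-\mu'\|_{Q^{-1}}\le\sqrt3\,\|y^\circ-\mu'\|_{Q^{-1}}\le3\sqrt{3H/n}.$$

Therefore $\|y-\mu\|_{Q^{-1}}^2\le64H/n=512H/h$. ∎

### B.4 Proof of Theorem 3

We show that the guard almost never acts, and then bound the value of the plans by a scalar recursion.

*Feasibility.* The null action preserves the contract because $b\ge0$. The guard permits a proposal only if spend $1$ is safe, and then every spend in $[0,1]$ is safe. If $\delta>1/8$, the regret bound is trivial, so assume $\delta\le1/8$.

*The good event.* Consider the algorithm without its guard, driven by the same randomness. A proposal with $U_t\le1/2$ is always played. Conditionally on earlier blocks and on the $U_t$, the regression data from block $k$ are therefore i.i.d. from $\pi_k$.

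If $n_k>\Gamma$, there are at least $n_k$ such observations except with probability $e^{-n_k/2}\le T^{-2}$. So, except with probability $2T^{-2}$,

$$\mathbb E_{\pi_k}(\hat f_{k+1}-f)^2\le\Gamma/n_k.\tag{8}$$

For $n_k\le\Gamma$, inequality (8) is trivial.

Let $\mathcal E$ be the event that (8) and the conclusions of Lemmas 2, 8 and 10 hold in every block. Here Lemma 2(i) is applied to an orthonormal basis of $V$ at all times. There are at most $\log_2T$ blocks, so $\Pr(\mathcal E^c)=O(1/T)$.

*The guard is idle on $\mathcal E$.* By (1) and Lemma 2 with $\beta=512H$,

$$\|N_t\|_\infty\le\frac{16H}\delta,\qquad\|M_t\|_\infty\le\frac{521H}\delta,\qquad\Big\|\sum_{i\le t}(\theta_i-\bar\theta_i)c_i\Big\|_\infty\le\frac{8192H}\delta.$$

For $t\le h_k$ we also have $tqy_k\le tb+(32H/\delta)\mathbf 1$. By Proposition 1, the first $t$ rounds of any block cost at most $tb+(9000H/\delta)\mathbf 1$. Summing over blocks, the excess never exceeds $9000dL^2/\delta=0.9D\le D-1$. The guarded and unguarded runs thus coincide on $\mathcal E$.

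*Value of the plans.* Work on $\mathcal E$. Fix any $\pi^\star$ with $c(\pi^\star)\le b$, and let $\Pi_k=\{\pi^\star\}\cup\{\pi_j:j>k\}$. Since $4\varepsilon_j\le2\varepsilon_k$ for $j>k$, Lemma 9 applies in block $k$ to every member of $\Pi_k$.

Put $\alpha_k=K/\gamma_k=\gamma_k\Gamma/n_k$. Cauchy–Schwarz and (8) give, for every policy $\pi'$,

$$|\hat f_{k+1}(\pi')-f(\pi')|\le\sqrt{\alpha_kG_k(\pi')}\le\tfrac18G_k(\pi')+3\alpha_{k+1}.\tag{9}$$

Define $Z_0=8$ and

$$8Z_k=6Af(\pi_k)+(A+1)Z_{k-1}+77\alpha_k.\tag{10}$$

We claim that

$$|\hat f_k(\pi')-f(\pi')|\le\tfrac17\big(Z_{k-1}-f(\pi')\big)+3\alpha_k\qquad(\pi'\in\Pi_{k-1}).\tag{11}$$

For $k=1$, the right side is at least $1$. Suppose (11) holds at $k$, and let $\pi'\in\Pi_k$. Substituting (11) for both $\pi_k$ and $\pi'$ into Lemma 9 gives

$$G_k(\pi')\le\tfrac{6A}7f(\pi_k)+\tfrac{A+1}7Z_{k-1}+(4A+3)\alpha_k-\tfrac87f(\pi')\le\tfrac87\big(Z_k-f(\pi')\big).$$

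Then (9) proves (11) at $k+1$.

Because $G_k(\pi^\star)\ge0$, the numbers $W_k=Z_k-f(\pi^\star)$ are nonnegative. Equation (10) reads

$$6Af(\pi_k)=(7-A)f(\pi^\star)+8W_k-(A+1)W_{k-1}-77\alpha_k.$$

Multiply by the actual length $T_k$ of block $k$ and sum over $k\ge1$. Since $(A+1)T_{k+1}\le8T_k$, every $W_k$ with $k\ge1$ has a nonnegative coefficient. The term in $W_0$ is $O(1)$. Moreover,

$$\frac{7-A}{6A}\ge1-7\delta,\qquad\sum_kT_k=T-4,\qquad\sum_kT_k\alpha_k=O(\sqrt{K\Gamma T}).$$

Hence, on $\mathcal E$,

$$\sum_kT_kf(\pi_k)\ge(1-7\delta)Tf(\pi^\star)-O(\sqrt{K\Gamma T}).$$

*Combining the bounds.* The unguarded run has expected reward at least $(1-2\delta)\,\mathbb E\sum_kT_kf(\pi_k)$. Accounting for $\mathcal E^c$ costs $O(1)$. Taking the supremum over $\pi^\star$ gives

$$\mathrm{Reg}\le9\delta\,\mathrm{OPT}+O(\sqrt{K\Gamma T}).$$

If $f$ is known and $\gamma_k=KT$, Lemma 9 directly gives $f(\pi_k)\ge f(\pi^\star)/A-1/T$. This replaces the recursion and proves the last claim. ∎

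### B.5 Proof of Corollary 4

We reserve a fraction $\varphi=L\sqrt{d/B}$ of the budget as tolerance. If $\varphi\ge1$, always playing $0$ suffices.

Otherwise take $b=(1-\varphi)\mathbf B/T$ and $D=\varphi B$, so that $tb+D\mathbf 1\le\mathbf B$ for all $t\le T$. Mixing any policy with the null action shows that $\mathrm{opt}(b)\ge(1-\varphi)\,\mathrm{opt}(\mathbf B/T)$. By Theorem 3, the total relative loss is $\varphi+O(dL^2/(\varphi B))=O(\varphi)$. ∎

### B.6 Proof of Theorems 5 and 6(ii)

Both bounds use small steady charges that are offset in expectation by rare refunds.

*Constraint matrices.* We need a matrix $\Phi$ with $n$ columns and a number $w$ such that

$$\max_i(\Phi z)_i\ge\frac wn\sum_{j=1}^n(z_j)_+\qquad(z\in\mathbb R^n).\tag{12}$$

For Theorem 5, take $n=d-1$ and let the rows of $\Phi$ be the indicators of all subsets of $[n]$. Then (12) holds with $w=n$.

For Theorem 6(ii), take a power of two $n\in(\Delta/4,\Delta/2]$. Let $\Phi$ consist of the rows of an $n\times n$ Hadamard matrix and their negatives, all divided by $3$. Then $\max_i(\Phi z)_i\ge\|z\|_2/3$, so (12) holds with $w=\sqrt n/3$.

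*The instance.* For a paced contract, set $b=0$, $\tau=0$, and $r=\max\{1,(24D/w)^2\}$. For a budget contract, set $\mathbf B=B\mathbf 1$, $\tau=B/T$, and $r=\max\{1,B/w\}$. Let $p=r/T$. For small enough $c_0$, the stated ranges ensure $np\le1/2$ and $\tau\le1/2$.

Each context $j\in[n]$ has probability $p$, and context $0$ has the remaining probability. The null action earns nothing. The other action earns $1$ and has the deterministic cost

$$\Phi(p\mathbf 1-e_x)+\tau\mathbf 1,$$

where $e_1,\dots,e_n$ is the standard basis and $e_0=0$. These costs lie in $[-1,1]^m$, have rank at most $n+1$, and have mean $\tau\mathbf 1$. Hence $\mathrm{OPT}=T$.

*The shortfall of refunds.* Let $J$ count the null plays, so that $\mathrm{Reg}=\mathbb EJ$. Let $R_j\sim\mathrm{Bin}(T,p)$ count the arrivals of context $j$. The total cost is $\Phi z+\tau(T-J)\mathbf 1$ for a vector with $z_j\ge r-pJ-R_j$.

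Put $D'=D$ for a paced contract and $D'=BJ/T$ for a budget contract. By (12), feasibility at time $T$ implies

$$\frac1n\sum_j(r-R_j)_+\le\frac{D'}w+pJ.\tag{13}$$

The variable $R_j$ has variance $\varsigma^2\ge r/2\ge1/2$ and fourth central moment at most $3\varsigma^4+\varsigma^2\le5\varsigma^4$. Hölder's inequality gives $\mathbb E|R_j-r|\ge\varsigma/\sqrt5$. The left side of (13) therefore has mean at least $\sqrt r/(2\sqrt{10})$.

By Cauchy–Schwarz, the infeasible event contributes at most $\sqrt{r/200}$ to this mean. Consequently,

$$\frac{\sqrt r}{12}\le\frac{\mathbb ED'}w+\frac rT\,\mathbb EJ.$$

For a paced contract $D/w\le\sqrt r/24$, and for a budget contract $B/w\le r$. In both cases $\mathbb EJ\ge T/(24\sqrt r)$. Substituting $r$ and $w$ gives all four bounds. ∎

### B.7 Proof of Theorem 6(i)

Knowing $\nu$ removes the drift, which leaves only the noise term of Lemma 2.

Plan with exact expectations and $\varepsilon_k=1/T$, and take $y_k=c(\pi_k)$. Run the thinning rule on $\mathbb R^m$ with $\langle u,z\rangle=u^\top z/\Delta$ and $\delta=10^4\sqrt\Delta L^2/D$.

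Lemma 2 applies with $\beta=0$. Apply part (i) to the unit vectors $\sqrt\Delta\,e_j$. Except with probability $O(1/T)$, there is no clipping error and $\|X_t\|_\infty\le16\sqrt\Delta L/\delta$ in every block. Since $y_k\le b+(3/T)\mathbf 1$, the total excess is at most $3+16\sqrt\Delta L^2/\delta\le D-1$. The guard is therefore idle.

Condition (5) now holds for the true costs, and every member of $\Pi_k$ has mean cost at most $b+(3/T)\mathbf 1$. Thus $\ell'\le\ell$ in the proof of Lemma 9, and its conclusion holds for all of $\Pi_k$. The value recursion in B.4 and the reduction in B.5 then apply unchanged. ∎

### B.8 Proof of Proposition 7

The upper bound reserves budget for the noise, and the lower bound compares its variance with the budget.

(i) By the maximal Azuma–Hoeffding inequality, all prefix sums of the noise are at most $E\mathbf 1$ with probability at least $1-\zeta$. Apply Corollary 4 to the costs $C_t$ with budget $(1-E/B)\mathbf B$. Its smallest entry is at least $B/2$, and its benchmark is at least $(1-E/B)\,\mathrm{OPT}$.

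(ii) Use one context. The null action has no reward and no cost. The other action earns $1$ and costs $\pm\sigma(1,-1)$ with a fair random sign. Both budgets equal $B$, so $\mathrm{OPT}=T$.

Let $W$ be the final first coordinate of the cost, and let $J'$ count the non-null plays. Then $\mathbb EW^2=\sigma^2\,\mathbb EJ'$. Integrating Azuma's tail bound gives $\mathbb EW^4\le16\sigma^4T^2$. Weak feasibility and Cauchy–Schwarz yield

$$\sigma^2\,\mathbb EJ'\le B^2+\frac{4\sigma^2T}{\sqrt{200}}\le\frac23\sigma^2T.$$

Hence $\mathrm{Reg}=T-\mathbb EJ'\ge T/3$. ∎
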